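# Finite Sample Complexity of Rare Box Detection with Few False Alarms

Claude

*Autonomous unpublished manuscript*

## Abstract

Rare pattern anomaly detection (RPAD) flags a point when it lies in a pattern that is much less probable than a reference distribution predicts. For axis-aligned boxes of volume at least $u$ in $[0,1]^d$, the known PAC guarantee needs a number of examples linear in $d$. That guarantee, however, does not limit how many normal points are flagged. We study what it costs to add such a limit, under the uniform reference and for densities bounded by a constant larger than one. For a fixed false alarm rate below $1/2$, the optimal sample size is $d^{(1+o(1))\ln(1/u)}$, provided $u\to0$ and $\ln\ln(1/u)=o(\ln d)$. The lower bound holds for every PAC-RPAD algorithm, even on nearly uniform data. The matching upper bound rests on a new covering inequality for boxes. For fixed $u$ it is polynomial in $d$, whereas the classical covering estimates give $d^{O(d)}$. Halfspaces, despite their smaller VC-dimension, require exponentially many examples.

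## 1 INTRODUCTION

An anomaly detector must flag unusual points and leave most ordinary points alone. The second task is delicate in high dimensions, where almost every point is unusual in some respect.

Siddiqui, Fern, Dietterich and Das [9] introduced the PAC-RPAD framework to explain why detectors such as Isolation Forest [7] nevertheless succeed with little data. They call a point an outlier if it lies in a pattern whose normalized probability is at most $\tau$. Their algorithm RAREPATTERNDETECT identifies the outliers, up to a tolerance $\epsilon$, from $\tilde O(V/(\epsilon^2U_{\min}^2))$ examples. Here $V$ is the VC-dimension of the pattern space and $U_{\min}$ is the least reference probability of a pattern. (The dependence on $U_{\min}$ appears in the proof of their Theorem 2.) For boxes, $V\le 2d$.

This paper asks how far that guarantee can be strengthened. Each rare pattern carries little probability, but the rare patterns together may carry all of it. A correct detector then flags everything it sees. To avoid this, $\tau+\epsilon$ must be small, and how small it must be determines the sample size. For boxes with $U_{\min}=u$ in high dimension, we show that the answer is about $d^{-\ln(1/u)}$. Thus $U_{\min}$, which is a multiplicative factor in [9], becomes the degree of the dependence on $d$.

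The closest prior work comes from two areas. In harmonic analysis, Solyanik [10] bounded the volume of a union of boxes that each lie almost entirely inside a given set. Hagelstein and Parissis [4, Theorem 2] gave a version with explicit constants. These estimates make no use of a volume constraint, and they control false alarms only at thresholds of order $(c/d)^d$.

In complexity theory, Gopalan, Meka and Reingold [3] and Lovett, Wu and Zhang [8] showed that a DNF with short terms over uniform bits is approximated by one with few terms. A large box can constrain all $d$ features, so those results do not apply here.

We borrow from [8] the idea of asking which member of a list is the first to accept a randomly enlarged point. Our main example is a biased form of the threshold function in their lower bound. Our selection of boxes follows Córdoba and Fefferman [2], and our induction on coordinates is in the style of Talagrand [11].

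We make four contributions. First, we add a false alarm requirement to PAC-RPAD and reduce its sample complexity to a geometric question (Section 2). Second, we bound the mass of an arbitrary union of large rare boxes (Section 3). Third, we construct nearly uniform distributions under which every normal point is an outlier (Section 4). Fourth, we derive matching exponents for boxes in two regimes, a sharp sparsification theorem for unions of boxes, and an exponential lower bound for halfspaces and stripes (Section 5). As in [9], we do not consider computation.

## 2 FALSE ALARMS IN THE PAC-RPAD FRAMEWORK

The data space is $[0,1]^d$, and the reference $U$ is Lebesgue measure. For a distribution $P$, a pattern $h$ has normalized probability $f(h)=P(h)/U(h)$. A point is a *$\tau$-outlier* if some pattern containing it has $f(h)\le\tau$.

An algorithm meets the *PAC-RPAD guarantee* with parameters $(\tau,\epsilon,\delta)$ if, for every density $P$, with probability at least $1-\delta$ it detects every $\tau$-outlier and detects only $(\tau+\epsilon)$-outliers. RAREPATTERNDETECT detects $x$ when some pattern containing $x$ has empirical normalized frequency $\hat f(h)\le\tau+\epsilon/2$.

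Let $\mathrm{BOX}(d,u)$ be the space of axis-aligned boxes in $[0,1]^d$ of volume at least $u$, and write
$$\Lambda=\ln(1/u).$$
Our results for boxes also cover a standard Gaussian reference, by applying the Gaussian distribution function to each feature.

We call $P$ *$M$-bounded* if its density is at most $M$. The *false alarm rate* of an algorithm on $P$ is the probability that, after training on $P$, it detects a fresh point drawn from $P$.

**Definition 1.** *Fix a pattern space and $M>1$.*

- *The critical threshold $\tau^*(\alpha)$ is the supremum of the $\tau$ for which every $M$-bounded $P$ gives mass at most $\alpha$ to its $\tau$-outliers.*
- *The sample complexity $N^*(\alpha)$ is the least $N\ge1$ for which some algorithm using $N$ examples meets the PAC-RPAD guarantee, for some $\tau,\epsilon>0$ and $\delta\le1/4$, and has false alarm rate at most $\alpha$ on every $M$-bounded $P$.*

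The algorithm may choose $\tau$ and $\epsilon$ freely. The next lemma relates the two quantities.

**Lemma 1.**

*(a) In any pattern space, suppose a density $P$ gives mass $a$ to a set of $t$-outliers. An algorithm that meets the PAC-RPAD guarantee with $\delta\le1/4$ from $1\le N\le1/(4t)$ examples has false alarm rate at least $9a/16$ on $P$.*

*(b) For $\mathrm{BOX}(d,u)$, if $\alpha<1/2$ and $0<t\le\tau^*(\alpha/2)$, then* RAREPATTERNDETECT *shows that*
$$N^*(\alpha)=O\!\left(\frac1{ut}\Big(d\ln\frac3{ut}+\ln\frac1\alpha\Big)\right).$$

*Proof.* (a) A $t$-outlier $x$ lies in a pattern $h$ with $P(h)\le t$. The sample avoids $h$ with probability at least $1-Nt\ge3/4$. Given this event, it is an i.i.d. sample from $P$ conditioned on the complement of $h$. Under that distribution $x$ is a $0$-outlier, so it is detected with probability at least $3/4$. Integrating over $x$ proves the claim.

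(b) The whole cube is a pattern with $f=1$, so $t\le1$. Set $\tau=\epsilon=t/3$ and $\delta=\alpha/2$. We use the relative approximation theorem [5, 6]. For a class of VC-dimension $V$ and $0<p\le1/2$, it states that $O(p^{-1}(V\ln(1/p)+\ln(1/\delta)))$ examples give, with probability at least $1-\delta$,
$$|\hat P(h)-P(h)|\le\tfrac18\max\{P(h),p\}\quad\text{for all }h.$$
Take $V\le2d$ [1] and $p=\epsilon u$. Then $|\hat f-f|\le\frac18\max\{f,\epsilon\}$. Hence $f\le\epsilon$ implies $\hat f\le9\epsilon/8$, and $f>2\epsilon$ implies $\hat f>7\epsilon/4$.

The cutoff $3\epsilon/2$ therefore meets the guarantee. Since $2\epsilon<\tau^*(\alpha/2)$, the false alarm rate is at most $\delta+\alpha/2=\alpha$. □

## 3 THE MASS OF A UNION OF RARE BOXES

A union bound over the rare boxes is useless, because there are infinitely many of them. We instead put some of them in a list and draw a random box $Z$. We then charge the new mass contributed by each entry to the probability that it is the first entry containing $Z$. These probabilities sum to at most one.

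### 3.1 RANDOM BOXES

Fix a real number $K>1$. Draw an interval $[a,b]$ with density $K(K-1)(b-a)^{K-2}$ on $0\le a<b\le1$. Let $Z=Z_1\times\dots\times Z_d$ be a product of $d$ independent intervals of this kind. For integer $K$, this is the bounding box of $K$ uniform points.

Direct integration shows that every box $g$ satisfies
$$\Pr(Z\subseteq g)=U(g)^K. \tag{1}$$
Conditioned on $Z\subseteq g$, and after rescaling $g$ to the unit cube, $Z$ has its original law.

Write $\psi(a)=1-(1-a)^K$. The next lemma says that $Z$ meets a small set far more often than a uniform point does, provided the set stays away from the boundary. The exponent does not depend on $d$.

**Lemma 2.** *Let $r>0$ satisfy $\psi(r)\le1/e$, and define $\gamma\in(0,1)$ by $r^\gamma=\psi(r)$. If $C\subseteq[r,1-r]^d$ is a finite union of boxes, then*
$$\Pr(Z\cap C\ne\emptyset)\ge U(C)^\gamma .$$

*Proof.* Note that $r<\psi(r)\le1/e$. First let $d=1$ and $a=U(C)>0$. The complement of $C$ consists of intervals of total length $1-a$, and the two outer ones have length at least $r$. By (1), the probability that $Z$ misses $C$ is the sum of the $K$th powers of these lengths. Since $x^K$ is convex and superadditive,
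$$\Pr(Z\cap C\neq\emptyset)\ \ge\ G(a):=1-r^K-(1-a-r)^K\ \ge\ \psi(a).$$

Suppose $a\ge r$. The ratio
$$\frac{\psi(a)}{a\psi'(a)}=\int_0^1\Big(\frac{1-av}{1-a}\Big)^{K-1}dv$$
increases with $a$, so $\ln\psi(e^s)-\gamma s$ is concave in $s$. This function vanishes at $s=\ln r$ and at $s=0$. Hence $\psi(a)\ge a^\gamma$.

Suppose $a<r$. The concave function $a^\gamma$ lies below its tangent at $r$, which is
$$T(a)=\psi(r)\,(1-\gamma+\gamma a/r).$$
As $G$ is concave, it suffices to check $G\ge T$ at $r$ and at $0$. At $r$ we have $G(r)\ge\psi(r)=T(r)$. At $0$ we have $G(0)-T(0)=\gamma\psi(r)-r^K$. Because $x\ln(1/x)$ increases on $(0,1/e]$,
$$\gamma\psi(r)=\frac{\psi(r)\ln(1/\psi(r))}{\ln(1/r)}\ge r\ge r^K .$$
This settles $d=1$.

For $d>1$, let $\phi(z)$ be the $(d-1)$-dimensional volume of the section of $C$ at $x_d=z$. This is a step function supported in $[r,1-r]$. Let $\ell(s)$ be the length of $\{\phi>s\}$. Given $Z_d$, apply the induction hypothesis to the largest section with $z\in Z_d$. Then apply the case $d=1$ to the sets $\{\phi>s\}$. This gives
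$$\Pr(Z\cap C\ne\emptyset)\ \ge\ E\max_{z\in Z_d}\phi(z)^\gamma\ \ge\ \int_0^1\gamma s^{\gamma-1}\ell(s)^\gamma\,ds .$$
Put $I(s)=\int_0^s\ell$. Since $\ell$ is nonincreasing, $I(s)\ge s\ell(s)$. Therefore $(I^\gamma)'\le\gamma s^{\gamma-1}\ell^\gamma$ almost everywhere, and the last integral is at least $I(1)^\gamma=U(C)^\gamma$. □

### 3.2 SELECTING BOXES

Lemma 2 needs a margin, which we create by shrinking boxes. Let $c\,h$ denote $h$ scaled by the factor $c$ about its center. The following standard fact bounds the cost of shrinking.

**Lemma 3.** *For $0<c\le1$ and any finite family of boxes in $\mathbb R^d$, we have $\mathrm{vol}(\bigcup c\,h)\ge c^d\,\mathrm{vol}(\bigcup h)$.*

*Proof.* Enlarge the boxes $c\,h$ by the factor $1/c$, one coordinate at a time. On a line parallel to the current coordinate, a component of the union of length $L$ grows by at most $(1/c-1)L/2$ at each end. So each step multiplies the volume by at most $1/c$. □

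Table 1 gives the selection procedure, which is used only in the analysis. It tests an inner copy of a box, so that Lemma 2 applies. It then lists a slightly larger copy, whose uncovered mass was bounded at the previous stage.

**Table 1: SHRINKANDSELECT Procedure**

> **Input:** a finite family $\mathcal R$ of closed boxes and numbers $\rho,\sigma,\beta$.
>
> 1. Put $\rho_m=\rho e^{-\sigma m}$. For $h\in\mathcal R$, put $h^{(0)}=h$ and $h^{(m)}=(1-2\rho_m)\,h^{(m-1)}$.
> 2. Start with an empty list. Let $W$ always denote the union of the boxes listed so far.
> 3. For $m=1,2,\dots$, go through the boxes $h\in\mathcal R$ in turn. If $U(h^{(m)}\setminus W)>\rho_m^\beta\,U(h)$, append $h^{(m-1)}$ to the list.

**Theorem 1.** *Let $K>1$, $\beta>0$, $0<\sigma\le1$ and $0<\rho\le\sigma/(8Kd)$. Let $\nu$ be a measure with $\nu\le U$. Let $\mathcal R\subseteq\mathrm{BOX}(d,u)$ be any family with $\nu(h)\le\rho^\beta U(h)$ for all $h\in\mathcal R$. Then*
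$$\nu\Big(\bigcup_{h\in\mathcal R}h\Big)\ \le\ \frac43\,e^{(K-1)\Lambda}\Big(\frac{e^{2\sigma}}K\Big)^{\beta}+\frac{2d\rho}\sigma. \tag{2}$$
*In particular, an $M$-bounded $P$ gives its $\rho^\beta$-outliers mass at most $M$ times the right side of (2).*

For $\beta>\Lambda$, $K=\beta/\Lambda$ and small $\sigma$, the first term is essentially the Chernoff bound on the probability that a Poisson variable of mean $\Lambda$ exceeds $\beta$. That variable will reappear in Section 4.

*Proof.* Suppose first that $\mathcal R$ is finite. We may take its boxes to be closed. Run the procedure of Table 1.

Put $\kappa=\rho/\sigma$. Since $\sum_{m\ge1}\rho_m\le\kappa$, every $h^{(m)}$ contains $(1-2\kappa)h$. Hence
$$U(h^{(m)})^K\ \ge\ (1-2\kappa dK)\,U(h)^K\ \ge\ \tfrac34u^{K-1}U(h). \tag{3}$$
From the end of stage $m$ onward, every $h\in\mathcal R$ satisfies
$$U(h^{(m)}\setminus W)\le\rho_m^\beta\,U(h). \tag{4}$$

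Consider an entry $g=h^{(m-1)}$ appended at stage $m$, and let $W$ be the union of the earlier entries. Its new mass satisfies
$$\nu(g\setminus W)\le\rho_{m-1}^\beta\,U(h). \tag{5}$$
For $m=1$ this is the hypothesis. For $m>1$ it follows from (4) and $\nu\le U$.

Let $q(g)$ be the probability that $g$ is the first entry containing $Z$. That event occurs whenever $Z\subseteq g$ and $Z$ meets $C=h^{(m)}\setminus W$. After rescaling $g$ to the unit cube, $C$ lies in $[\rho_m,1-\rho_m]^d$ and has volume greater than $\rho_m^\beta$. Also $\psi(\rho_m)\le K\rho\le1/8$. So (1) and Lemma 2, with $r=\rho_m$, give
$$q(g)\ \ge\ U(g)^K\rho_m^{\beta\gamma}=U(g)^K\,\psi(\rho_m)^\beta .$$

Since $(1-\rho_m)^{K-1}\ge1-K\rho\ge1-\sigma/8\ge e^{-\sigma}$, we have
$$\psi(\rho_m)\ \ge\ K\rho_m(1-\rho_m)^{K-1}\ \ge\ Ke^{-2\sigma}\rho_{m-1}.$$
Combining this with (3) and (5),
$$q(g)\ \ge\ \tfrac34\,u^{K-1}(Ke^{-2\sigma})^\beta\,\nu(g\setminus W).$$
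The numbers $q(g)$ sum to at most one. The sets $g\setminus W$ partition the union $W_\infty$ of the whole list. Thus $\nu(W_\infty)$ is at most the first term of (2).

Letting $m\to\infty$ in (4) shows that $W_\infty$ contains each $(1-2\kappa)h$ up to a null set. By Lemma 3, the rest of $\bigcup h$ has volume at most $1-(1-2\kappa)^d\le2d\kappa$. This proves (2) for finite families.

For a general family, the union $O$ of the interiors is already the union of countably many of them. So (2) holds for $O$ by monotone convergence. For each $c>1$, the set $\bigcup h$ lies in the union of the interiors of the boxes $c\,h$. By Lemma 3 and the same countability argument, that union has volume at most $c^dU(O)$. Hence $\bigcup h$ differs from $O$ by a null set, and (2) follows.

The last statement is the case $\nu=P/M$. □

## 4 DISTRIBUTIONS WITH MANY OUTLIERS

We now construct sets $F$ such that every point of $F$ lies in a large box that almost misses $F$.

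### 4.1 EXTREME FEATURES

Let $n\le d$, $\lambda>0$ and $p=1-e^{-\lambda/n}$. Call feature $i\le n$ *extreme* at $x$ if $x_i>1-p$, and let $S(x)$ be the set of extreme features. Under $U$, the size $|S(x)|$ is binomial with parameters $n$ and $p$. For fixed $\lambda$ it tends to a Poisson variable of mean $\lambda$ as $n\to\infty$.

For $S\subseteq\{1,\dots,n\}$, the set $h_S=\{y:S(y)\subseteq S\}$ is a box.

**Lemma 4.** *Let $1\le j\le j'$ be integers and $F=\{x:j\le|S(x)|\le j'\}$. For each $x\in F$, the box $h=h_{S(x)}$ contains $x$ and satisfies*
$$U(h)\ge e^{-\lambda},\qquad U(F\cap h)\le\binom{j'}j\Big(\frac\lambda n\Big)^jU(h).$$

*Proof.* We have $U(h)\ge(1-p)^n=e^{-\lambda}$. For $y$ uniform in $h$, only the features in $S(x)$ can be extreme. Each of them is extreme independently with probability $p\le\lambda/n$. Membership in $F$ requires at least $j$ of them, and a union bound finishes the proof. □

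### 4.2 CORNERS

When $d$ is not much larger than $\Lambda$, we let a box enter $F$ at one corner. This adapts the classical example for Solyanik's estimate [4, Example 1].

Let $k\le d$ and $Y(x)=\sum_{i\le k}\ln(1/x_i)$. Under $U$ this is a sum of $k$ independent standard exponential variables, so its mean and variance are both $k$.

**Lemma 5.** *Let $F=\{x:|Y(x)-k|\le w\}$. Each $x\in F$ lies in a box $h$ with*
$$U(h)\ge e^{-k-w},\qquad U(F\cap h)\le\frac{(2w)^k}{k!}\,U(h).$$

*Proof.* Take $h=\{y:y_i\le x_i\text{ for }i\le k\}$, which has volume $e^{-Y(x)}$. For $y$ uniform in $h$, the difference $Y(y)-Y(x)$ is again a sum of $k$ independent standard exponentials. Its density at $s$ is at most $s^{k-1}/(k-1)!$. If $y\in F$, the difference is at most $2w$. □

## 5 APPLICATION TO SPECIFIC PATTERN SPACES

### 5.1 BOXES AT A FIXED FALSE ALARM RATE

**Theorem 2.** *Fix $M>1$ and $0<\alpha<1/2$. Consider $\mathrm{BOX}(d,u)$ with $\Lambda=\ln(1/u)\to\infty$ and $d\ge\Lambda$. Then*
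$$d^{(1/3-o(1))\Lambda}\ \le\ N^*(\alpha)\ \le\ d^{(1+o(1))\Lambda}.$$
*If also $\ln\Lambda=o(\ln d)$, then*
$$N^*(\alpha)=d^{(1+o(1))\ln(1/u)}.$$
*The same bounds hold for $1/\tau^*(\alpha)$. The upper bound on $N^*$ is achieved by* RAREPATTERNDETECT. *The lower bounds are witnessed by the uniform distribution on a set of volume $1-o(1)$.*

*Proof.* For the upper bounds, fix $0<\xi<1$ and apply Theorem 1 with
$$K=1+\xi,\qquad\sigma=\frac\xi2\ln K,\qquad\beta=\frac{\xi(1+\xi)}{(1-\xi)\ln K}\,\Lambda,\qquad\rho=\frac{\sigma\alpha}{16Md}. \tag{6}$$
The right side of (2) equals $\frac43e^{-\xi^2\Lambda}+\alpha/(8M)$, which is eventually below $\alpha/(2M)$. Hence
$$\tau^*(\alpha)\ge\tau^*(\alpha/2)\ge\rho^\beta=d^{-(1+o(1))\beta}.$$
Since $\beta/\Lambda\to1$ as $\xi\to0$, this bounds $1/\tau^*$. Lemma 1(b) gives the bound on $N^*$, because $d/u=d^{o(\Lambda)}$.

For the lower bounds, we find a set $F$ of volume $1-o(1)$ such that, under the uniform distribution $P$ on $F$, every point of $F$ is a $t$-outlier. This $P$ is eventually $M$-bounded, so $\tau^*(\alpha)\le t$. Since $9/16>\alpha$, Lemma 1(a) gives $N^*(\alpha)>1/(4t)$.

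Suppose $d\ge\Lambda^{3/2}$. Use Lemma 4 with $n=d$ and $\lambda=\Lambda$. The mean of $|S(x)|$ is $\mu=dp=(1-o(1))\Lambda$. Take $j=\lceil\mu-\mu^{2/3}\rceil$ and $j'=\lfloor\mu+\mu^{2/3}\rfloor$. Chebyshev's inequality gives $U(F)\ge1-\mu^{-1/3}$. Since $d/\Lambda\to\infty$, we may take
$$t=\frac{2^{j'}(\Lambda/d)^j}{U(F)}=(d/\Lambda)^{-(1-o(1))\Lambda}.$$
Here $d/\Lambda\ge d^{1/3}$. When $\ln\Lambda=o(\ln d)$, this case eventually applies and $d/\Lambda=d^{1-o(1)}$.

Suppose $\Lambda\le d<\Lambda^{3/2}$. Use Lemma 5 with $w=\sqrt\Lambda\,\ln\Lambda$ and $k=\lfloor\Lambda-w\rfloor$. The boxes have volume at least $u$, and $U(F)\ge1-1/\ln^2\Lambda$. We may take
$$t=\frac{(2ew/k)^k}{U(F)}=\Lambda^{-(1/2-o(1))\Lambda}\le d^{-(1/3-o(1))\Lambda}.\qquad\square$$

Theorem 2 is consistent with the bound of [9], which treats $\epsilon$ as given. It shows that the values of $\epsilon$ which certify few false alarms decay as a power of $d$, and it identifies the power.

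### 5.2 BOXES OF FIXED MINIMUM VOLUME

One might hope to recover a linear dependence on $d$ by keeping only very large boxes. The next result rules this out, for example at $u=1/3$ and $M=2$.

Some condition on $M$ is necessary. If $M(1-u)<1$, then every box has $f(h)\ge1-M(1-u)$, and there are no outliers at small thresholds.

**Theorem 3.** *Fix $0<u<1$ and $M>1/(1-u)$. For $\mathrm{BOX}(d,u)$, the lower and upper limits of $\ln N^*(\alpha)/\ln d$ as $d\to\infty$ are both*
$$(1+o(1))\,\frac{\ln(1/\alpha)}{\ln\ln(1/\alpha)}\qquad(\alpha\to0). \tag{7}$$
*The lower bound persists without the PAC-RPAD guarantee. It holds for any detector whose false alarm rate plus expected volume of undetected $0$-outliers is at most $\alpha$ on every $M$-bounded $P$.*

*Proof.* For the upper bound, apply Theorem 1 with $\beta>\Lambda$, $K=\beta/\Lambda$ and $\sigma=1$. The first term of (2) is at most $\frac43(e^3\Lambda/\beta)^\beta$. This is below $\alpha/(4M)$ for some $\beta$ of the form (7).

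Take $\rho=c/d$ with $c=\min\{1/(8K),\alpha/(8M)\}$. Then $\tau^*(\alpha/2)\ge(c/d)^\beta$, and Lemma 1(b) gives $N^*(\alpha)\le d^{\beta+1+o(1)}$.

For the lower bound, put $b=1-1/M>u$. Use the notation of Section 4.1 with $n=d-1$ and $\lambda=\ln(b/u)$. For each set $S$ of size $j$, define the cell
$$F_S=\{x:S(x)=S,\ x_d\le b\}.$$
All cells have the same volume $v\le(\lambda/n)^j$. Their total volume tends to $be^{-\lambda}\lambda^j/j!=u\lambda^j/j!$. Let $j$ be the largest integer for which this limit exceeds $4\alpha$. Then $j$ has the form (7).

Let $P$ have density one on the cells, and spread the remaining mass uniformly over $\{x_d>b\}$. This $P$ is $M$-bounded. The box $h_S\cap\{x_d\le b\}$ contains $F_S$ and meets no other cell. By Lemma 4 it has volume at least $u$ and normalized probability at most $(\lambda/n)^j$. Lemma 1(a) now gives $N^*(\alpha)>\frac14(n/\lambda)^j$ for large $d$.

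For the last statement, group the cells into pairs, discarding one cell if their number is odd. Keep one cell from each pair, independently and uniformly at random. Define $P$ as before using only the kept cells. Every point of an unkept cell is then a $0$-outlier.

Let $N\le1/(2v)$. Fix a pair and the choices made in all other pairs. With probability at least $1/2$ the sample avoids this pair, and its conditional law is then the same for both choices within the pair.

Let $a_1,a_2$ be the conditional expected volumes detected in the two cells. The pair contributes error $a_1+v-a_2$ or $a_2+v-a_1$, depending on the choice, and these average to $v$. Summing over pairs, the average total error is at least
$$\frac v2\Big\lfloor\frac12\binom nj\Big\rfloor\ \longrightarrow\ \frac{u\lambda^j}{4\,j!}>\alpha .$$
So for large $d$ such a detector needs more than $\frac12(n/\lambda)^j$ examples. □

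### 5.3 UNIONS OF BOXES

An RPAD detector explains an alarm by reporting a rare pattern. Theorem 1 also bounds how many boxes are needed to explain all but a small volume of the outliers.

**Corollary 1.** *Fix $0<\alpha<1$, and let $d\ge\Lambda\to\infty$. Every family in $\mathrm{BOX}(d,u)$ has a subfamily of at most $d^{(1+o(1))\Lambda}$ boxes that covers its union except for volume $\alpha$. If $\ln\Lambda=o(\ln d)$, some families need $d^{(1-o(1))\Lambda}$ boxes.*

*Proof.* Take the parameters (6) with $M=1$. While some box $h$ has uncovered volume greater than $\rho^\beta U(h)$, select it. This stops within $1/(u\rho^\beta)$ steps. Now apply Theorem 1 with $\nu$ equal to $U$ restricted to the uncovered set, and let $\xi\to0$.

For the lower bound, take the boxes $h_S$ with $j\le|S|\le j'$ from the proof of Theorem 2. Together they cover a set $F$ of volume $1-o(1)$. Each covers at most $d^{-(1-o(1))\Lambda}$ of it. □

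For subcubes of $\{0,1\}^d$ with uniform measure at least $u$, the corresponding number is $u^{-O(1)}$ in every dimension [8]. Arbitrary thresholds therefore force a dependence on $d$ that uniform bits do not.

### 5.4 HALFSPACES AND STRIPES

Halfspaces have VC-dimension $d+1$, so the analysis in [9] ranks them as no harder than boxes. With a false alarm requirement, they are much harder.

**Theorem 4.** *Let the patterns be the halfspaces, or the stripes, that have volume at least $1/8$ in the cube. For $M=2$, $\alpha\le1/2$ and all sufficiently large $d$,*
$$N^*(\alpha)\ge\tfrac1{32}\,e^{(d-1)/128}.$$

*Proof.* Inside the cube every halfspace coincides with a stripe, so it suffices to exhibit halfspaces. Let $n=d-1$, and let $P$ be uniform on $\{x_d\ge1/2\}$. By Hoeffding's inequality, a point $x\sim P$ satisfies $\frac1n\sum_{i\le n}|x_i-\frac12|\ge\frac3{16}$ with probability at least $1-e^{-n/32}$.

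For such a point, let $s_i\in\{\pm1\}$ be the sign of $x_i-\frac12$, and define
$$A(y)=\frac1n\sum_{i\le n}s_i\big(y_i-\tfrac12\big),\qquad h=\{y:y_d\le\tfrac14+4A(y)\}.$$
Then $x\in h$. Since $A$ is symmetric about zero and independent of $y_d$, we have $U(h)\ge1/8$. Hoeffding's inequality also gives
$$P(h)\le\Pr(A\ge1/16)\le e^{-n/128}.$$
Thus $x$ is an $8e^{-n/128}$-outlier. For large $d$ we have $\frac9{16}(1-e^{-n/32})>\frac12$, and Lemma 1(a) applies. □

## 6 SUMMARY

We asked whether the PAC-RPAD guarantee can be made to include a low false alarm rate without losing its linear dependence on dimension. In the worst case it cannot, even for densities close to the reference. For boxes of fixed minimum volume the cost is still polynomial in $d$. Its degree is asymptotically $\ln(1/u)$ in the sharp regime of Theorem 2, and $\ln(1/\alpha)/\ln\ln(1/\alpha)$ in the regime of Theorem 3. RAREPATTERNDETECT attains both degrees once its threshold is set correctly. For halfspaces the cost is exponential, so VC-dimension does not determine it.

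Two gaps remain. When $d$ is only polynomial in $\ln(1/u)$, our exponents can differ by a factor of three. For fixed $u$, Lemma 4 produces a Poisson tail while Theorem 1 gives the Chernoff bound on that tail, and we do not know the exact limit.

## References

[1] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.

[2] A. Córdoba and R. Fefferman. A geometric proof of the strong maximal theorem. *Annals of Mathematics*, 102(1):95–100, 1975.

[3] P. Gopalan, R. Meka, and O. Reingold. DNF sparsification and a faster deterministic counting algorithm. *Computational Complexity*, 2013. arXiv:1205.3534.

[4] P. Hagelstein and I. Parissis. Solyanik estimates in harmonic analysis. arXiv:1310.3771, 2013.

[5] S. Har-Peled and M. Sharir. Relative $(p,\varepsilon)$-approximations in geometry. *Discrete & Computational Geometry*, 45(3):462–496, 2011.

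[6] Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 62(3):516–527, 2001.

[7] F. T. Liu, K. M. Ting, and Z.-H. Zhou. Isolation forest. In *IEEE International Conference on Data Mining*, pages 413–422, 2008.

[8] S. Lovett, K. Wu, and J. Zhang. Decision list compression by mild random restrictions. arXiv:1909.10658, 2019.

[9] M. A. Siddiqui, A. Fern, T. G. Dietterich, and S. Das. Finite sample complexity of rare pattern anomaly detection. In *Conference on Uncertainty in Artificial Intelligence*, 2016.

[10] A. A. Solyanik. On halo functions for differentiation bases. *Matematicheskie Zametki*, 54(6):82–89, 1993.

[11] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81:73–205, 1995.
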